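\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{SM}{Spence--Mirrlees lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathcal{X}}

\title{\scshape Strict strategy-proofness and collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escud\'e and Sinander (2020) showed that strategy-proofness can be made strict at arbitrarily small cost. We show that this can fail if the mechanism must remain (weakly) group strategy-proof. With linear payoffs and an interval of types, the number of agents with strict incentives is then almost everywhere at most the dimension of the feasible set. We prove this for all mechanisms when the dimension is one, and in any dimension for `competitive' mechanisms, in which zero types pay nothing and a higher report never raises a rival's allocation. No continuity is assumed. For a public good, strict dominance forces dictatorship. In a competitive auction, strictness forces the seller sometimes to withhold the good, and we give a tight bound on how often.
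\end{abstract}

\section{Introduction}

A dominant strategy can be fragile in two ways. An agent may be indifferent about playing it, and the members of a group may all be better off if none of them plays it. Strict strategy-proofness rules out the first weakness, and (weak) group strategy-proofness the second.

The second-price auction with a fixed tie-breaking order has only the first weakness. A bidder can gain only by winning, so no two bidders can both strictly gain from a joint lie. Escud\'e and Sinander (2020) showed that the first weakness is cheap to repair. In the one-dimensional private-values setting, every strategy-proof mechanism is uniformly close to a strictly strategy-proof one, even if the good must always be sold.

The repair has a side effect. If each bidder's chance of winning rises strictly with her bid, and the chances sum to one, then every shaded bid raises somebody else's chance. Suppose for example that each of two bidders wins with probability $(1+t^i-t^j)/2$ and pays $(t^i)^2/4$, where $t^i$ is her bid and $t^j$ her rival's. Truthful bidding is strictly dominant, but if both shade by the same amount, then they keep their chances and pay less. The auction is a prisoner's dilemma.

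In this paper, we ask how much strictness can be had without creating such a dilemma, when payoffs are linear and types fill an interval. The answer depends on the dimension of the feasible set. In \S\ref{sec:public}, we treat dimension one, which covers public goods and two-bidder auctions that always sell. In \emph{every} mechanism that is immune to pairs, at most one agent has strict incentives at almost every profile. Indirect mechanisms do not help: strict dominance plus immunity to pairs implies dictatorship. In a standard public-project problem with $n$ agents, this leaves at most a fraction $\sqrt{3/n}$ of the surplus that majority voting delivers.

In \S\ref{sec:auction}, we allow any feasible set, but consider \emph{competitive} mechanisms: zero types pay nothing, and a higher report never raises a rival's allocation. Under group strategy-proofness, the number of agents with strict incentives is again almost everywhere at most the dimension. If the good is always sold, then at almost every profile some bidder is indifferent among \emph{all} bids above her value. If instead every lie of size $\Delta$ is to cost at least $\delta\Delta^2/2$, then the good must go unsold with probability at least $\delta(1-\max_i t^i)$.

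In \S\ref{sec:tight}, we show that the public-good and auction bounds are attained, the last one whenever $\delta\le 1/n$. We also show that strictness remains free when the feasible set is convex and of full dimension and payments are bounded.

For smooth mechanisms, the conflict is a matter of first-order conditions. But a strictly increasing rule can have zero derivative almost everywhere, as does a lottery over a countable dense set of posted prices. The work lies in finding a profitable joint lie without any smoothness.

\section{Environment}\label{sec:env}

We use the linear case of Escud\'e and Sinander's setting. Each of $n\ge2$ agents has a private type $t^i\in[0,1]$, and obtains $t^ix^i-p^i$ from allocation $x^i$ and payment $p^i$. The vector of allocations must lie in a feasible set $\X\subseteq[0,1]^n$, on which no coordinate is constant. We write $\dim\X$ for the dimension of its affine hull. The leading examples are a \emph{public good} ($x^1=\dots=x^n$, dimension $1$), an \emph{auction that always sells} ($\sum_i x^i=1$, dimension $n-1$), and an \emph{auction} that may withhold the good ($\sum_i x^i\le1$, dimension $n$).

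A mechanism is any map $(X,P):[0,1]^n\to\X\times\mathbf{R}^n$. Let $U^i(t)=t^iX^i(t)-P^i(t)$. When the types are $t$ and the reports are $r$, call $i$ a \emph{liar} iff $r^i\ne t^i$, and write her gain as
\[
G^i(t,r)=t^iX^i(r)-P^i(r)-U^i(t).
\]
A mechanism is \emph{(strictly) group strategy-proof} iff for all $t\neq r$, some liar has $G^i(t,r)\le0$ ($<0$).\footnote{Group strategy-proofness is thus the weak notion: it excludes only those joint lies from which every liar strictly gains, without side payments.} It is \emph{pairwise strategy-proof} iff the weak condition holds whenever there are at most two liars, and \emph{(strictly) strategy-proof} iff the weak (strict) condition holds whenever there is just one.

Agent $i$ has \emph{strict incentives at $t$} iff $t^i$ is her unique best report against $t^{-i}$. In a strategy-proof mechanism, two reports that give her the same allocation carry the same payment. Strict incentives at $t$ therefore require $X^i(z,t^{-i})\ne X^i(t)$ for every $z\ne t^i$.

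We rely on a standard result (see e.g.\ Escud\'e \& Sinander, 2020, \S2).

\begin{SM}
A mechanism is strategy-proof iff for each $i$ and $t^{-i}$, $X^i(\cdot,t^{-i})$ is weakly increasing and $U^i(t)=U^i(0,t^{-i})+\int_0^{t^i}X^i(z,t^{-i})\dd z$ for all $t^i$.
\end{SM}

In a strategy-proof mechanism, a liar's gain is therefore her benefit from the others' lies minus the cost of her own:
\begin{align}
G^i(t,r)&=\bigl[U^i(t^i,r^{-i})-U^i(t)\bigr]-\int_{r^i}^{t^i}\bigl[X^i(z,r^{-i})-X^i(r)\bigr]\dd z \notag\\
&\ge\bigl[U^i(t^i,r^{-i})-U^i(t)\bigr]-|t^i-r^i|\,\omega^i. \label{eq:gain}
\end{align}
Here $\omega^i\le1$ is the oscillation (supremum minus infimum) of $X^i$ on the box with opposite corners $t$ and $r$.

We shall also use the fact that a function on a cube which is weakly increasing in some coordinates and weakly decreasing in the rest is continuous almost everywhere, hence Lebesgue measurable.\footnote{Reflect coordinates to make it increasing. It is then continuous at any interior point at which it is continuous in the direction $(1,\dots,1)$. So its discontinuities form a Borel set that meets each line in this direction in a countable set.}

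\section{With a public good, strictness is for one agent only}\label{sec:public}

\begin{theorem}\label{thm:public}
Let $\dim\X=1$. In any pairwise strategy-proof mechanism, at almost every profile, at most one agent has strict incentives.
\end{theorem}

Every one-dimensional problem can be rewritten as a public-good problem. Feasible allocations have the form $c+xv$ with $x\in[0,1]$, where each $v^i\neq0$. If $v^i>0$, then $i$'s payoff is $t^ic^i+v^i[t^ix-p^i/v^i]$. If $v^i<0$, then it is
\[
t^ic^i+|v^i|\bigl[(1-t^i)x-(x+p^i/|v^i|)\bigr].
\]
Replace $t^i$ by $1-t^i$ when $v^i<0$, and redefine payments as shown. This changes nobody's preferences, so we may assume that every $X^i$ equals the same function $x(t)$. By the Spence--Mirrlees lemma, $x$ is weakly increasing in each type.

The theorem rests on a forbidden pattern for two agents. For non-degenerate compact intervals $A,B\subseteq[0,1]$, say that agent 1 \emph{matters} on $A\times B$ iff $a\mapsto\int_Bx(a,b)\dd b$ is non-constant on $A$. Similarly, agent 2 matters there iff $b\mapsto\int_Ax(a,b)\dd a$ is non-constant on $B$.

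\begin{lemma}\label{lem:grid}
Take a pairwise strategy-proof public-good mechanism with two agents. Cut any rectangle in $[0,1]^2$ into consecutive columns $A_1,A_2,A_3$ and consecutive rows $B_1,\dots,B_5$. Then in at least one of the seven marked cells below, the indicated agent does not matter.
\[
\begin{array}{c|ccc}
B_5&\cdot&2&\cdot\\
B_4&1&\cdot&1\\
B_3&\cdot&2&\cdot\\
B_2&1&\cdot&1\\
B_1&\cdot&2&\cdot\\ \hline
&A_1&A_2&A_3
\end{array}
\]
\end{lemma}

The proof is in the appendix. The idea is that where agent 2 matters, a small change in her report is felt either by all types of agent 1 to the left of the cell, or by all types to its right. The designer can choose the side by choosing payments. But in this pattern, every choice of sides leaves a place where each agent feels the other.

\begin{proof}[Proof of Theorem \ref{thm:public}]
Fix two agents, say 1 and 2. Let $E$ be the set of interior profiles $t$ such that $x(z,t^{-i})\neq x(t)$ for both $i\in\{1,2\}$ and all $z\ne t^i$. It contains every interior profile at which both have strict incentives. It is measurable, since by monotonicity only the reports $z=t^i\pm1/m$ for large integers $m$ need to be checked. By Fubini's theorem, it suffices to show that $E$ is null when the other agents' types are fixed. So let $n=2$.

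Suppose that $E$ has positive measure, and discard from it the null set of discontinuities of $x$. By Lebesgue's density theorem, $E$ fills more than $14/15$ of some square. Cut this square into three equal columns and five equal rows. Each cell $A\times B$ then has a point $t\in E$ in its interior. Since $x(t^1,\max B)>x(t)$ and $x$ is continuous at $t$, every $a$ slightly above $t^1$ satisfies
\[
x(a,\max B)\ge x(t^1,\max B)>x(a,t^2)\ge x(a,\min B).
\]
As $x(a,\max B)\ge x(a,\min B)$ for all $a$, agent 2 matters on the cell. By symmetry, so does agent 1. This contradicts Lemma \ref{lem:grid}.
\end{proof}

There is no revelation principle for strict dominance (Escud\'e \& Sinander, 2020, Remark 2), so indirect mechanisms need a separate argument. Say that $(X,P)$ is \emph{implementable in strictly dominant strategies} iff it results from some game form in which each type $t^i$ plays an action $\sigma^i(t^i)$ that is strictly better for her than any other, whatever the other agents do.

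\begin{corollary}\label{cor:dictator}
Let $\dim\X=1$. A pairwise strategy-proof mechanism that is implementable in strictly dominant strategies depends on the type of at most one agent.
\end{corollary}

\begin{proof}
The set of types that play a given action is closed. Indeed, a limit of such types weakly prefers that action to any other, so no other can be strictly dominant for her. Since $[0,1]$ is connected, a non-constant $\sigma^i$ must take infinitely many values.

Suppose that $\sigma^1$ and $\sigma^2$ are both non-constant, and fix the other agents' types. Choose types $a_0<\dots<a_3$ of agent 1 that play distinct actions, and likewise $b_0<\dots<b_5$ for agent 2. Adding the strict incentive constraints between $a_{m-1}$ and $a_m$ gives $x(a_m,b)>x(a_{m-1},b)$ for every $b$, and similarly for agent 2. So both agents matter on every cell of the resulting grid, contradicting Lemma \ref{lem:grid}.
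\end{proof}

The cost of strictness can therefore be large. Let types be independent and uniform, and let the public good cost $1/2$ per head, so that surplus is $x\sum_i(t^i-1/2)$. Majority voting provides the good, charging $1/2$ each, iff more than half of the reports exceed $1/2$. It is group strategy-proof, since reversing the decision requires a lie by somebody who weakly prefers the original one. Its expected surplus is $\mathbf{E}|S|/8$, where $S$ is a sum of $n$ independent random signs. By H\"older's inequality,
\[
\mathbf{E}|S|\ge(\mathbf{E}S^2)^{3/2}\big/(\mathbf{E}S^4)^{1/2}\ge\sqrt{n/3}.
\]
A decision that depends on a single type $t^i$ yields at most $\mathbf{E}\max\{t^i-1/2,0\}=1/8$. So a designer who insists on both strict dominance and immunity to pairs keeps at most a fraction $\sqrt{3/n}$ of the surplus from voting.

Lemma \ref{lem:grid} also applies to many-bidder auctions that are \emph{anonymous}, meaning that permuting the reports permutes the allocations and payments in the same way.

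\begin{corollary}\label{cor:anon}
No anonymous auction that always sells is both strictly strategy-proof and group strategy-proof.
\end{corollary}

\begin{proof}
Suppose that one is, and consider the profiles $(a,b,\dots,b)$. Agent 1 receives some $x(a,b)$, while the others each receive $[1-x(a,b)]/(n-1)$ and make equal payments. Regarding these others as a single agent gives a pairwise strategy-proof two-agent mechanism with a one-dimensional feasible set. Its rule $x$ is strictly increasing in $a$ and weakly decreasing in $b$, and $x(b,b)=1/n$.

Let the columns be the thirds of $[0,1]$, and the rows the fifths of $[1/3,2/3]$. Agent 1 matters on every cell. For a row $[b,b']$, we have $x(a,b)>1/n>x(a,b')$ whenever $b<a<b'$, so the second agent matters on every cell of the middle column. The pattern in Lemma \ref{lem:grid} is unchanged by the reflection $b\mapsto1-b$, so we have a contradiction.
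\end{proof}

\section{In a competitive auction, strictness requires waste}\label{sec:auction}

Now let $\X$ have any dimension. Call a mechanism \emph{competitive} iff for each $j$, $P^j(0,\cdot)=0$ and $X^j$ is weakly decreasing in $t^i$ for every $i\neq j$. The first condition holds whenever participation is ex post individually rational and payments are non-negative. The second-price auction is competitive, and so is Escud\'e and Sinander's perturbation of it.

\begin{theorem}\label{thm:comp}
Let $(X,P)$ be competitive and group strategy-proof. At every interior profile $s$ at which $X$ is continuous, and hence at almost every profile, the following hold.
\begin{enumerate}
\item[(a)] The agents can be ordered so that nobody can change the allocation of an earlier agent by raising her own report.
\item[(b)] At most $\dim\X$ agents can change their own allocation by raising their report. In particular, at most $\dim\X$ agents have strict incentives.
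\end{enumerate}
\end{theorem}

So if $\dim\X<n$, then no competitive and group strategy-proof mechanism is strictly strategy-proof. The main step is the following lemma, proved in the appendix. It says that whenever a group raises its reports, one member's original type is unharmed by the others' doing so.

\begin{lemma}\label{lem:unharmed}
Let $(X,P)$ be competitive and group strategy-proof. For any distinct profiles $s\le b$, there is an agent $j$ with $s^j<b^j$ and $U^j(s^j,b^{-j})=U^j(s)$.
\end{lemma}

This is not a restatement of group strategy-proofness, since it takes no account of the cost of lying. It shows that mutual benefits, however slight, can always be made to outweigh that cost somewhere.

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Let $d_i=X(1,s^{-i})-X(s)$ be the change in allocations when $i$ raises her report to $1$. For $i\ne j$, draw an arrow from $i$ to $j$ iff $d_i^j<0$. Otherwise $d_i^j=0$.

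Suppose that the arrows contain a cycle. Let $b^j=1$ for the agents on the cycle, and $b^j=s^j$ for the rest. Take any $j$ on the cycle, with predecessor $i$. We have $X^j(z,b^{-j})\le X^j(z,s^{-j})$ for all $z$. For $z$ slightly below $s^j$, continuity at $s$ makes this strict:
\[
X^j(z,b^{-j})\le X^j(s^j,b^{-j})\le X^j(1,s^{-i})<X^j(z,s^{-j}).
\]
Integrating over $z\in[0,s^j]$ gives $U^j(s^j,b^{-j})<U^j(s)$. As this holds for every $j$ on the cycle, it contradicts Lemma \ref{lem:unharmed}.

We can therefore order the agents so that every arrow points forward. Then $d_i^j=0$ whenever $j$ precedes $i$, and (a) follows by monotonicity. If $i$ can change her own allocation by raising her report, then $d_i^i>0$, so the first non-zero coordinate of $d_i$ is her own. The vectors $d_i$ of these agents are thus linearly independent. Since they are differences of points in $\X$, there are at most $\dim\X$ of them.
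\end{proof}

To measure the resulting waste, follow Fiat, Karlin, Koutsoupias and Vidali (2013) in calling a mechanism \emph{$\delta$-strongly truthful} iff a lone liar always loses at least $\delta(t^i-r^i)^2/2$.

\begin{corollary}\label{cor:waste}
Take a competitive and group strategy-proof auction. If it is strictly strategy-proof, then it withholds the good with positive probability at almost every profile. If it is $\delta$-strongly truthful, then
\[
1-\sum_{j=1}^nX^j(s)\ge\delta\Bigl(1-\max_js^j\Bigr)\quad\text{for almost every }s.
\]
\end{corollary}

\begin{proof}
Let $s$ be as in Theorem \ref{thm:comp}, and let $i$ be last in the order. When she raises her report to $1$, no other allocation changes. Feasibility at $(1,s^{-i})$ therefore gives
\[
1-\sum_jX^j(s)\ge X^i(1,s^{-i})-X^i(s).
\]
Adding the incentive constraints between types $s^i$ and $1$ shows that the right-hand side is positive in the first case, and at least $\delta(1-s^i)$ in the second.
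\end{proof}

\begin{remark}
Immunity to pairs would not suffice in Theorem \ref{thm:comp}. Let $X^i(t)=(1+t^i-t^{i+1})/n$ and $P^i(t)=(t^i)^2/(2n)$, with indices modulo $n$. This auction is competitive and strictly strategy-proof, and it always sells. Only the grand coalition can manipulate it, since any smaller set of liars contains an $i$ for whom $i+1$ is truthful, and she strictly loses.
\end{remark}

\begin{remark}\label{rem:smooth}
A group strategy-proof auction that always sells also fails to be strictly strategy-proof if $(X,P)$ is continuously differentiable on some non-empty open set.\footnote{At each profile in that set, draw an arrow from $i$ to $j\ne i$ iff $\partial U^j/\partial t^i\ne0$. A shortest cycle has no chords. If each of its members misreports by a small $h$ in the direction that benefits her successor, then by \eqref{eq:gain} each obtains a benefit of order $h$ at a cost of $o(h)$. So there are no cycles. Near a profile with the most arrows, the arrows do not vary, so some agent $i$ has no effect there on $U^j$ for any $j\ne i$, nor therefore on $X^j=\partial U^j/\partial t^j$. Since allocations sum to one, she has no effect on $X^i$ either.} For auctions that always sell, the two properties are thus incompatible if there are two bidders, or if the auction is anonymous, or competitive, or smooth somewhere. We do not know whether they are incompatible when none of these conditions holds.
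\end{remark}

\section{The bounds are tight}\label{sec:tight}

The bound in Theorem \ref{thm:public} is attained by letting agent 1 choose $x$ at price $x^2/2$, with nobody else paying. The auction bounds are attained arbitrarily close to the second-price auction.

\begin{proposition}\label{prop:example}
For $0<\delta\le1/n$, there are two competitive and group strategy-proof auctions, each uniformly $2n\delta$-close to the second-price auction in allocations and payments, with the following properties.
\begin{enumerate}
\item[(a)] The first always sells, and gives $n-1$ bidders strict incentives whenever there is no tie for the highest type.
\item[(b)] The second is $\delta$-strongly truthful and strictly group strategy-proof, and withholds the good with probability exactly $\delta(1-\max_jt^j)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\kappa=0$ for (a) and $\kappa=\delta$ for (b). Call the highest bidder $w$ the winner, breaking ties in a fixed order. Give each loser $i$ the allocation $\delta t^i$, and give the winner
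\[
X^w(t)=1-\delta\sum_{j\ne w}t^j-\kappa(1-t^w)\ \ge\ \delta t^w,
\]
where the inequality uses $\delta\le1/n$. Allocations sum to $1-\kappa(1-\max_jt^j)$. Each $X^i$ is weakly increasing in $t^i$ and weakly decreasing in the other types. With payments $P^i(t)=t^iX^i(t)-\int_0^{t^i}X^i(z,t^{-i})\dd z$, the auction is therefore strategy-proof and competitive. Its allocations are within $n\delta$ of those of the second-price auction, so its payments are within $2n\delta$.

Since $X^i(t)\ge\delta t^i$, we have $U^i(t)\ge\delta(t^i)^2/2$. A liar who loses obtains $\delta t^ir^i-\delta(r^i)^2/2$, which is strictly less. Among two or more liars, at least one loses, so the auction is group strategy-proof.

If $t^i<\max_jt^j$, then $X^i(\cdot,t^{-i})$ is strictly increasing near $t^i$, so the cost of any lone lie in \eqref{eq:gain} is positive. This gives (a). If $\kappa=\delta$, then $X^i(t)-\delta t^i$ is weakly increasing in $t^i$, so that cost is always at least $\delta(t^i-r^i)^2/2$. This gives (b).
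\end{proof}

When the feasible set is convex and of full dimension, Escud\'e and Sinander's approximation result extends to groups.

\begin{proposition}\label{prop:free}
Let $\X$ be convex with $\dim\X=n$, and let $(X,P)$ be group strategy-proof with bounded payments. For any $\varepsilon>0$, some strictly group strategy-proof mechanism is uniformly $\varepsilon$-close to $(X,P)$. It can be chosen competitive if $(X,P)$ is.
\end{proposition}

\begin{proof}
$\X$ contains a cube $c+[0,\gamma]^n$ with $\gamma>0$. For $\eta\in(0,1)$, give $i$ the allocation $(1-\eta)X^i(t)+\eta(c^i+\gamma t^i)$, and charge her $(1-\eta)P^i(t)+\eta\gamma(t^i)^2/2$. This is feasible, preserves competitiveness, and converges uniformly to $(X,P)$ as $\eta\to0$. Gains become $(1-\eta)G^i(t,r)-\eta\gamma(t^i-r^i)^2/2$, which is negative for any liar with $G^i(t,r)\le0$.
\end{proof}

A competitive strategy-proof mechanism has payments in $[0,1]$. Theorem \ref{thm:comp} and Proposition \ref{prop:free} therefore give a dichotomy for competitive and group strategy-proof mechanisms on a convex feasible set. The strictly strategy-proof ones are uniformly dense among them if $\dim\X=n$, and do not exist otherwise.

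\section{Related literature}

Our starting point is Proposition 1 and Corollary 1 of Escud\'e and Sinander (2020), who do not consider coalitions. Bergemann and Morris (2009) had earlier built a nearly efficient auction with strict incentives. The perturbation in Proposition \ref{prop:free} is not new. Fiat et al.\ (2013) use it to protect against spite, and mixing in one-agent choice problems goes back at least to Abreu and Matsushima (1992). We observe only that it also makes group incentives strict.

The closest antecedent of Theorem \ref{thm:comp} is due to Satterthwaite and Sonnenschein (1981). They show that strategy-proof and non-bossy mechanisms on rich domains are locally hierarchical where they are smooth. We take from them the idea of studying the graph of who affects whom, and Remark \ref{rem:smooth} is an argument of their kind. Our theorems use group incentives in place of non-bossiness and richness, and need no differentiability.

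That a small lie costs little relative to its effect on others is the force behind Schummer's (2000) results on bribery. With bribes, one cheap lie is enough. Without them, we must find a cycle of lies, at a common profile, each of which pays for the next.

For public goods, the closest work is by Bierbrauer and Hellwig (2016), who show that anonymous, robustly coalition-proof mechanisms are voting mechanisms. Theorem \ref{thm:public} and Corollary \ref{cor:dictator} draw a different conclusion, about strictness, and use neither anonymity nor coalitions larger than two. Manipulation by pairs has been studied by Serizawa (2006), among others.

Finally, weak group strategy-proofness is a leading virtue of clock auctions (Milgrom \& Segal, 2020) and of obviously strategy-proof mechanisms (Li, 2017). The auctions in Proposition \ref{prop:example} resemble ascending auctions in which bidders gradually clinch probability, as in Ausubel (2004).

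\section*{Appendix: proofs of Lemmata \ref{lem:grid} and \ref{lem:unharmed}}

Both proofs place each lie at a point where a monotone function is steep. Let $f$ be weakly increasing on a compact interval $T$, and write $f[I]=f(\max I)-f(\min I)$. A \emph{steep point} of $f$ is a point $z\in T$, together with closed intervals $I(h)\subseteq T$ of length $h$ containing $z$ for all small $h>0$, such that $f[I(h)]/h$ has a limit in $(0,\infty]$ as $h\to0$. We call this limit the \emph{slope}.

\begin{lemma}\label{lem:steep}
If $f$ is non-constant, then it has either a steep point of infinite slope, or a positive-measure set of steep points of finite slope.
\end{lemma}

\begin{proof}
If $f$ is discontinuous at $z$, then $[z-h,z]$ or $[z,z+h]$ gives infinite slope. Otherwise, $f$ defines a non-zero atomless measure $\mu$. If $\mu$ has a non-zero absolutely continuous part, then $0<f'<\infty$ on a set of positive measure. If not, then $\mu$ is singular, so $\mu([z-h/2,z+h/2])/h\to\infty$ for $\mu$-almost every $z$ (Rudin, 1987, Theorem 7.15), and in particular for some interior $z$.
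\end{proof}

\subsection*{Proof of Lemma \ref{lem:grid}}

Suppose that the indicated agent matters on each marked cell. Then the following seven functions are weakly increasing and non-constant:
\begin{align*}
f_{cm}(a)&=\int_{B_m}x(a,b)\dd b\quad\text{on }A_c, &&c\in\{1,3\},\ m\in\{2,4\},\\
g_\ell(b)&=\int_{A_2}x(a,b)\dd a\quad\text{on }B_\ell, &&\ell\in\{1,3,5\}.
\end{align*}

\emph{Step 1: seven cheap lies.} Choose a steep point $a_{cm}$ of each $f_{cm}$ and $b_\ell$ of each $g_\ell$, with infinite slope where possible. By Lemma \ref{lem:steep}, the remaining points may be drawn from sets of positive measure. Since $x$ is continuous almost everywhere, Fubini's theorem lets us draw them so that $x$ is continuous at $(a_{cm},b_\ell)$ whenever both slopes are finite.

Fix $\theta\in(0,1)$ smaller than half of each of the seven slopes. At each steep point, take the interval of length $h$ if the slope is finite, and that of length $\theta h$ if it is infinite. Call these intervals $I_{cm}\subseteq A_c$ and $J_\ell\subseteq B_\ell$. We claim that for small $h$ and all $c,m,\ell$,
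\begin{equation}\label{eq:cheap}
g_\ell[J_\ell]/2>|I_{cm}|\,\omega
\quad\text{and}\quad
f_{cm}[I_{cm}]/2>|J_\ell|\,\omega,
\end{equation}
where $\omega\le1$ is the oscillation of $x$ on $I_{cm}\times J_\ell$. Divide the first inequality by $h$, and let $h\to0$. If $b_\ell$ has infinite slope, then the left-hand side diverges while the right-hand side is at most $1$. Otherwise, the left-hand side has a limit exceeding $\theta$. The right-hand side is then at most $\theta$ if $a_{cm}$ has infinite slope, and tends to zero by continuity if it does not. The second inequality is symmetric. Fix such an $h$.

\emph{Step 2: each lie is felt on one side.} Let $D(a)=U^1(a,\max J_\ell)-U^1(a,\min J_\ell)$. By the Spence--Mirrlees lemma,
\[
D(a')-D(a)=\int_a^{a'}\bigl[x(z,\max J_\ell)-x(z,\min J_\ell)\bigr]\dd z.
\]
So $D$ is weakly increasing, and rises by $g_\ell[J_\ell]$ across $A_2$. Hence either $D\le-g_\ell[J_\ell]/2$ throughout $A_1$, or $D\ge g_\ell[J_\ell]/2$ throughout $A_3$. Say accordingly that $J_\ell$ is \emph{felt} on $A_1$ or on $A_3$.

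The same argument applies to $U^2(\max I_{cm},b)-U^2(\min I_{cm},b)$. It shows that $I_{cm}$ is felt, with constant sign and size at least $f_{cm}[I_{cm}]/2$, either on all rows below $B_m$ or on all rows above $B_m$.

\emph{Step 3: two of the lies match.} Two of $J_1,J_3,J_5$ are felt on the same column $A_c$. Some even row $B_m$ lies between their rows, so $I_{cm}$ is felt on the row of one of them, say $J_\ell$. Label the endpoints of $J_\ell$ as $t^2,r^2$, and those of $I_{cm}$ as $t^1,r^1$, in such a way that
\begin{align*}
U^1(a,r^2)-U^1(a,t^2)&\ge g_\ell[J_\ell]/2&&\text{for all }a\in A_c,\\
U^2(r^1,b)-U^2(t^1,b)&\ge f_{cm}[I_{cm}]/2&&\text{for all }b\in B_\ell.
\end{align*}
Take $a=t^1$ and $b=t^2$. By \eqref{eq:gain} and \eqref{eq:cheap}, both $G^1(t,r)$ and $G^2(t,r)$ are positive, contradicting pairwise strategy-proofness. \qed

\subsection*{Proof of Lemma \ref{lem:unharmed}}

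Fix $s$. For profiles $t\ge s$, let
\[
F^j(t)=-U^j(s^j,t^{-j})=-\int_0^{s^j}X^j(z,t^{-j})\dd z.
\]
Each $F^j$ is weakly increasing and does not depend on $t^j$. Whenever $s\le r\le t$, we have
\begin{equation}\label{eq:benefit}
U^j(t^j,r^{-j})-U^j(t)=\int_0^{t^j}\bigl[X^j(z,r^{-j})-X^j(z,t^{-j})\bigr]\dd z\ge F^j(t)-F^j(r),
\end{equation}
because the integrand is non-negative and $t^j\ge s^j$.

For distinct profiles $a,b$ with $s\le a\le b$, call $j$ a \emph{mover} iff $a^j<b^j$. Call the pair $(a,b)$ \emph{bad} iff $F^j(a)<F^j(b)$ for every mover $j$. The lemma asserts that no pair $(s,b)$ is bad, and we shall show that no pair at all is. Suppose otherwise, and take a bad pair $(a,b)$ with as few movers as possible. There are $k\ge2$ of them, since $F^j$ does not depend on $t^j$.

\emph{Step 1: the movers form a cycle.} For distinct movers $i$ and $j$, write $i\to j$ iff $F^j(b^i,a^{-i})=F^j(b)$. The pair $((b^i,a^{-i}),b)$ has $k-1$ movers, so is not bad. Hence each mover $i$ has some $j$ with $i\to j$, and so the arrows contain a cycle.

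Given any cycle, raise the coordinates of its members from $a$ to $b$, obtaining a profile $b'$. Each member $j$, with predecessor $i$, has
\[
F^j(b')\ge F^j(b^i,a^{-i})=F^j(b)>F^j(a).
\]
So $(a,b')$ is bad, and by minimality the cycle contains every mover. Label the movers so that $1\to2\to\dots\to k\to1$, and read indices modulo $k$. There are no other arrows, since any other would create a shorter cycle.

\emph{Step 2: each $F^{i+1}$ depends on $t^i$ alone.} Fix a mover $i$ and $z\in[a^i,b^i]$. The pair $((z,a^{-i}),(z,b^{-i}))$ has $k-1$ movers, so one of them, $j$, has $F^j(z,a^{-i})=F^j(z,b^{-i})$. If $j\ne i+1$, then $j$'s predecessor $m=j-1$ differs from $i$, so
\[
F^j(b)\ge F^j(b^i,a^{-i})\ge F^j(z,a^{-i})=F^j(z,b^{-i})\ge F^j(b^m,a^{-m})=F^j(b).
\]
This gives $i\to j$, contrary to Step 1. Hence $j=i+1$. Writing $f_i(z)=F^{i+1}(z,a^{-i})$, monotonicity now yields
\[
F^{i+1}(t)=f_i(t^i)\quad\text{whenever }a\le t\le b.
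\]
Each $f_i$ is weakly increasing on $[a^i,b^i]$, and is non-constant because $(a,b)$ is bad.

\emph{Step 3: a profitable joint lie.} Given non-degenerate intervals $I_i=[r^i,t^i]\subseteq[a^i,b^i]$ for the movers, let every other agent $j$ have $t^j=r^j=a^j$. By \eqref{eq:gain}, \eqref{eq:benefit} and Step 2, each mover's gain satisfies
\begin{equation}\label{eq:cycle}
G^i(t,r)\ge f_{i-1}[I_{i-1}]-|I_i|\,\omega^i.
\end{equation}

Suppose first that some $f_i$ has a steep point of infinite slope. Rotating labels, let it be $f_k$. Choose steep points of the other functions by Lemma \ref{lem:steep}, and fix $\theta\in(0,1)$ below all of the slopes. Let $I_i$ be the interval of length $\theta^{i-1}h$ at the steep point of $f_i$. For small $h$ and $i\ge2$, we have $f_{i-1}[I_{i-1}]>\theta|I_{i-1}|=|I_i|$. The infinite slope gives $f_k[I_k]>h=|I_1|$. Since $\omega^i\le1$, every mover gains by \eqref{eq:cycle}.

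Otherwise, each $f_i$ has a positive-measure set of steep points. The restriction of $X$ to the $k$-dimensional box between $a$ and $b$ is continuous almost everywhere, so it is continuous at some point in the product of these sets. Take the intervals $I_i$ of length $h$ at that point. As $h\to0$, each $\omega^i$ tends to zero, while each $f_i[I_i]/h$ has a positive limit. So for small $h$, every mover again gains by \eqref{eq:cycle}.

In either case, group strategy-proofness fails. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abreu, D., \& Matsushima, H. (1992). Virtual implementation in iteratively undominated strategies: Complete information. \emph{Econometrica}, 60(5), 993--1008.

Ausubel, L. M. (2004). An efficient ascending-bid auction for multiple objects. \emph{American Economic Review}, 94(5), 1452--1475.

Bergemann, D., \& Morris, S. (2009). Robust implementation in direct mechanisms. \emph{Review of Economic Studies}, 76(4), 1175--1204.

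Bierbrauer, F. J., \& Hellwig, M. F. (2016). Robustly coalition-proof incentive mechanisms for public good provision are voting mechanisms and vice versa. \emph{Review of Economic Studies}, 83(4), 1440--1464.

Escud\'e, M., \& Sinander, L. (2020). Strictly strategy-proof auctions. \emph{Mathematical Social Sciences}, 107, 13--16. arXiv:1807.11864.

Fiat, A., Karlin, A. R., Koutsoupias, E., \& Vidali, A. (2013). Approaching utopia: Strong truthfulness and externality-resistant mechanisms. \emph{Innovations in Theoretical Computer Science}. arXiv:1208.3939.

Li, S. (2017). Obviously strategy-proof mechanisms. \emph{American Economic Review}, 107(11), 3257--3287.

Milgrom, P., \& Segal, I. (2020). Clock auctions and radio spectrum reallocation. \emph{Journal of Political Economy}, 128(1), 1--31.

Rudin, W. (1987). \emph{Real and complex analysis} (3rd ed.). McGraw-Hill.

Satterthwaite, M. A., \& Sonnenschein, H. (1981). Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies}, 48(4), 587--597.

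Schummer, J. (2000). Manipulation through bribes. \emph{Journal of Economic Theory}, 91(2), 180--198.

Serizawa, S. (2006). Pairwise strategy-proofness and self-enforcing manipulation. \emph{Social Choice and Welfare}, 26(2), 305--331.

\endgroup
\end{document}
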